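# Collective decision-making with local social influence at arbitrary selection intensity on static and dynamic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

People who choose between two options weigh both their merits and the choices of their neighbors. Liu and Chen showed that, under introspection dynamics and weak selection, the network affects which option prevails only through its average degree. We ask how far this rule extends to arbitrary selection intensity. For every static weighted network we prove a bound on the average frequency of an option that holds at all intensities. When the social appeals of the two options differ, it shows that the rule remains valid outside a window whose width is of the order of the cube root of the degree variance, for small variance. The exponent 1/3 is optimal over weighted networks, and we determine the optimal leading constant. Dynamic networks behave differently. For a given average degree and a bound of at most one on the relative degree variance, we find exactly when an intrinsically inferior option can prevail. In particular, switching among isomorphic networks can give nearly the whole population to an option that loses on each of them at every positive intensity.

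## 1. Introduction

Group decisions in animal, human and robotic populations are assembled from individual choices that depend on one another. A basic task of the theory is to predict the collective outcome from a few features of the interaction network.

Liu and Chen [1] studied a model in which the perceived utility of an option combines its intrinsic value with the influence of the neighbors who hold it. Choices are revised by introspection [2], and the network may switch exogenously as in [3]. Their main theorem gives the average frequency of an option to first order in the selection intensity $\beta$. It yields a dominance condition that involves only the average degree. For larger $\beta$ they report simulations in which stronger selection reinforces the weak-selection winner.

Such extrapolation needs care, because the ranking of strategies can change with the selection intensity [4]. On a static network the present model is a logit dynamics whose stationary law is an Ising model [5]. On a regular network its external field is uniform, and the winner follows from classical facts. On other networks the field has mixed signs near the threshold, and those facts no longer decide the outcome. In a related coordination model, Wang, Akyol and Vasconcelos [6] connect the degree variance to the probability of perfect coordination at small $\beta$. We know of no earlier sharp estimate of the error of the average-degree rule that is uniform in $\beta$. Our contributions are the following.

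(1) On every static network we bound the average frequency at every $\beta>0$, with no dependence on the population size (Theorem 1). This removes the weak-selection assumption from the condition of [1], outside an explicit window around the threshold.

(2) For unequal social appeals, we determine the worst-case width of that window over weighted networks as the degree variance tends to zero, including the constant (Theorem 2). We also bound the threshold by the spectral radius (Theorem 3).

(3) On dynamic networks with given average degree and a bound of at most one on the relative degree variance, we give a necessary and sufficient condition for an inferior option to be able to prevail (Theorem 4). Small variance does not protect the rule there.

Section 2 recalls the model. Sections 3 and 4 treat static and dynamic networks, and Section 5 discusses the results. The proofs are in Appendix A.

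## 2. Model of social influence under introspection

There are $N$ individuals on an undirected network $G$ with weights $\omega_{ij}\ge0$ and $\omega_{ii}=0$. The degrees are $d_i=\sum_j\omega_{ij}$, with average $\bar d>0$. Individual $i$ holds option $A$ ($s_i=1$) or $B$ ($s_i=0$). The options have intrinsic values $\Pi_A,\Pi_B>0$ and influence strengths $k_A,k_B\ge0$. Their social appeals are $a=k_A\Pi_A$ and $b=k_B\Pi_B$, and their perceived utilities are
$$U_i(A)=\Pi_A+a\sum_j\omega_{ij}s_j,\qquad U_i(B)=\Pi_B+b\sum_j\omega_{ij}(1-s_j).$$
In each step a uniformly chosen individual $i$ revises its choice. It ends the step with $A$ with probability $1/(1+e^{-\beta(U_i(A)-U_i(B))})$. We write $\bar f_A$ for the stationary mean of $f_A=N^{-1}\sum_i s_i$, and say that $A$ prevails if $\bar f_A>1/2$.

Table 1 lists the derived parameters. The quantities $\Delta,a,b$ can be varied independently.

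**Table 1.** Derived parameters. The last two require $a\neq b$.

| Parameter | Meaning |
|---|---|
| $\Delta=\Pi_A-\Pi_B$ | intrinsic advantage of $A$ |
| $g=\Delta+\bar d(a-b)/2$ | advantage of $A$ under weak selection |
| $v=N^{-1}\sum_i(d_i/\bar d-1)^2$ | relative degree variance |
| $\theta=\lvert a-b\rvert/(a+b)$ | relative difference in social appeal |
| $w=2\lvert g\rvert/(\lvert a-b\rvert\bar d)$ | relative distance from $\bar d$ to the degree at which $g=0$ |

## 3. Outcomes on static networks

### 3.1. Theoretical analysis

The main theorem of [1] states that $\bar f_A=\frac12+\frac{\beta}{4}g+O(\beta^2)$ as $\beta\to0$. For $g\ne0$, option $A$ therefore prevails under weak selection exactly when
$$k_A>k_A^*=\frac2{\bar d}\Big(\frac{\Pi_B}{\Pi_A}-1\Big)+k_B\frac{\Pi_B}{\Pi_A}.$$
Our first result places no restriction on the intensity.

**Theorem 1.** *Let $a\ne b$ and $g\neq0$. On every static network and for every $\beta>0$,*
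$$\frac{2\bar f_A-1}{\tanh(\beta g/2)}\ \ge\ 1-\frac{v\,(2+7w)}{\theta\,w^3}.\tag{1}$$
*If $a=b$ and $g\ne0$, the left side is at least $1$.*

To describe the exact threshold, fix $a\neq b$ and $\beta>0$. As $\Delta$ runs through $\mathbb R$, $\bar f_A$ increases strictly and continuously from $0$ to $1$ (see Appendix A). Hence there is a unique *effective degree* $d_\beta$, independent of $\Delta$, such that
$$\bar f_A>\tfrac12\iff \Pi_A-\Pi_B+\frac{d_\beta}{2}\,(k_A\Pi_A-k_B\Pi_B)>0.\tag{2}$$
The rule of [1] amounts to $d_\beta\to\bar d$ as $\beta\to0$. Put $\rho(u)=(2u)^{1/3}+(7u)^{1/2}$.

**Corollary 1.** *On every static network and for every $\beta>0$:*

*(i) if $a\ne b$, then $|d_\beta/\bar d-1|\le\rho(v/\theta)$;*

*(ii) if $|k_A-k_A^*|>\rho(v)\,(k_A+k_B\Pi_B/\Pi_A)$, then $\bar f_A>1/2$ if and only if $k_A>k_A^*$.*

**Remark 1.** On a fixed network, the expansion of [1] continues as
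$$\bar f_A=\frac12+\frac\beta4g+\frac{\beta^2(a+b)\bar d}{16}\Big[g+\frac{a-b}{2}\,\bar d\,v\Big]+O(\beta^3).\tag{3}$$
For $a\ne b$ this gives $d_\beta=\bar d+\frac14\beta(a+b)\bar d^{\,2}v+O(\beta^2)$. Together with Corollary 1, it shows that $d_\beta=\bar d$ for all $\beta$ if and only if the network is regular.

Expansion (3) might suggest that the worst error is linear in $v$. In fact the cube root is the true order. Let $m(D)$ be the largest root of $m=\tanh(Dm)$, and define
$$\kappa=\max_{D>1}\frac{m(D)}{D\,(1+\tanh D)}.$$
Numerically, $\kappa\approx0.311$ and $\kappa^{1/3}\approx0.678$, with the maximum near $D=1.32$.

**Theorem 2.** *Let $a\neq b$. As $u\to0$, uniformly in $a$ and $b$,*
$$\sup_{G:\ v\le\theta u}\ \sup_{\beta>0}\ \Big|\frac{d_\beta}{\bar d}-1\Big|=(1+o(1))\,(\kappa u)^{1/3},\tag{4}$$
*where $G$ ranges over weighted networks of all sizes. The same holds for connected networks of any prescribed average degree, and deviations of this size occur in both directions.*

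**Remark 2.** The extremal networks have two parts. Almost everybody belongs to a nearly isolated pair, and the pairs lean slightly toward the predicted winner. A small fraction forms a cohesive group whose degree favors the other option. That group polarizes and outvotes the pairs. Stronger selection can therefore reverse the weak-selection outcome.

The bound in Corollary 1(i) deteriorates as $\theta\to0$. The next bound does not.

**Theorem 3.** *Let $a\neq b$, and let $\lambda$ be the spectral radius of $(\omega_{ij})$. Then $d_\beta\le3\lambda$ for every $\beta>0$.*

### 3.2. Examples

On an Erdős–Rényi network with expected degree $d\to\infty$, we have $v=O(1/d)$ in probability. By Corollary 1(ii), the threshold $k_A^*$ then decides the outcome at all intensities simultaneously, outside a window of relative width $O(d^{-1/3})$.

For a finite case, take the values $\Pi_A=10$, $\Pi_B=12$, $k_A=0.4$ and $k_B=0.1$ simulated in [1]. Let $\bar d=20$ and $v\le0.04$, which is about the variance of a random network with 100 nodes and 1000 edges. Then $g=26$, $\theta=7/13$ and $w=13/14$. Theorem 1 gives $\bar f_A\ge\frac12+0.1\tanh(13\beta)$ for all $\beta$, on every such network.

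## 4. Outcomes on dynamic networks

### 4.1. Switching process

As in [1], there are configurations $G_1,\dots,G_L$ with expected durations $t_\delta\in(1,\infty)$. After each revision, the current configuration $G_\delta$ is replaced with probability $1/t_\delta$ by one of the others, chosen uniformly. It is present for a fraction $y_\delta=t_\delta/\sum_\gamma t_\gamma$ of the time. Let $\langle f_A\rangle$ be the stationary frequency of $A$, and put
$$\langle d\rangle=\sum_\delta y_\delta\bar d^{(\delta)},\qquad \langle v\rangle=\sum_\delta\frac{y_\delta}{N}\sum_i\Big(\frac{d_i^{(\delta)}}{\langle d\rangle}-1\Big)^2 .$$
We denote by $\mathcal D(d,u)$ the class of dynamic networks of any size, with connected weighted configurations, for which $\langle d\rangle=d$ and $\langle v\rangle\le u$.

### 4.2. Theoretical analysis

Under weak selection the static rule holds with $\langle d\rangle$ in place of $\bar d$ [1]. At general intensity a different condition appears.

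**Theorem 4.** *Let $c=\Pi_B-\Pi_A>0$, $d>0$ and $0<u\le1$.*

*(i) There exist a network in $\mathcal D(d,u)$ and a $\beta>0$ with $\langle f_A\rangle>1/2$ if and only if*
$$k_A\Pi_A>\max\Big\{k_B\Pi_B,\ \frac{\Pi_B-\Pi_A}{d\,(1+\sqrt u)}\Big\}.\tag{5}$$

*(ii) If $a>b$ and $ad>c$, then some network in $\mathcal D(d,u)$ with isomorphic configurations has $\langle f_A\rangle\to1$ as $\beta\to\infty$.*

*(iii) For all $a,b\ge 0$, some network in $\mathcal D(d,u)$ with isomorphic configurations has $\langle f_A\rangle\to0$ as $\beta\to\infty$.*

**Remark 3.** As the variance tends to zero, the static threshold for $a$ tends to the sum $b+2c/d$. The threshold in (5) tends instead to $\max\{b,c/d\}$.

Isomorphic configurations each have $v=\langle v\rangle$. Taking $u$ small in Theorem 4(ii) and applying Theorem 1 gives the following.

**Corollary 2.** *Let $a>b$ and $(a-b)d/2<\Pi_B-\Pi_A<ad$. There are isomorphic connected networks of average degree $d$ such that $\bar f_A<1/2$ on each of them for every $\beta>0$, while switching among them gives $\langle f_A\rangle\to1$ as $\beta\to\infty$.*

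This is an effect of Parrondo type. An analogous effect is known for epidemics on switching networks [7].

## 5. Discussion

On static networks with small degree variance, the average-degree rule is reliable at every selection intensity, and (4) gives its worst error to leading order. On dynamic networks, a single position of unusual degree that moves through the population can overturn the rule, although its contribution to the variance vanishes.

Several questions remain. Our extremal examples use unequal weights, and the optimal window for unweighted networks may be smaller. The constants in (1) are not optimal, and we do not claim that the constant in Theorem 3 is. Finally, all results concern stationary frequencies and give no estimate of the time needed to reach them.

## Appendix A

### Cluster representation and derivation of Eq. (3)

An overline denotes an average over individuals. Put $\sigma_i=2s_i-1$ and
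$$J_{ij}=\frac{\beta(a+b)}4\omega_{ij},\qquad h_i=\frac\beta2\Big(\Delta+\frac{a-b}2d_i\Big),\qquad \ell_i=h_i+\sum_jJ_{ij}\sigma_j .$$
Then $\ell_i=\beta(U_i(A)-U_i(B))/2$, so a revised spin has mean $\tanh\ell_i$. By detailed balance the stationary law is proportional to $\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i)$. In particular $\partial\bar f_A/\partial\Delta=\beta N\operatorname{Var}f_A>0$, which justifies (2).

Let $D_i=\sum_jJ_{ij}$, with average $D=\beta(a+b)\bar d/4$. We have
$$\mathbb E\sigma_i=\mathbb E\tanh\ell_i=h_i+\sum_jJ_{ij}\mathbb E\sigma_j+O(\beta^3).$$
Iterating once gives $2\bar f_A-1=\bar h+\overline{D_ih_i}+O(\beta^3)$, uniformly for bounded $\Delta$. This is (3).

We use the random-cluster coupling of Fortuin–Kasteleyn and Edwards–Sokal [8, 9]. Given $\sigma$, open each edge with $\sigma_i=\sigma_j$ independently with probability $1-e^{-2J_{ij}}$. Clusters are the components of the open graph, and $C_i$ is the cluster of $i$. Write $h(C)=\sum_{i\in C}h_i$. The set $F$ of open edges has law
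$$\phi_h(F)\propto\prod_{ij\in F}(e^{2J_{ij}}-1)\prod_C2\cosh h(C).$$
Given $F$, the common spin of $C$ has mean $\tanh h(C)$. Hence
$$2\bar f_A-1=\frac1N\,\mathbb E\sum_C|C|\tanh h(C),\qquad \mathbb P(|C_i|\ge2)\le\min\{1,2D_i\}.\tag{A.1}$$

In the proofs of Theorems 1 and 2 we assume $g>0$, exchanging the options if necessary. For $a\ne b$ put $\xi_i=\operatorname{sgn}(a-b)(d_i/\bar d-1)$. Then
$$h_i=\theta D(w+\xi_i),\qquad \bar h=\theta Dw=\beta g/2,\qquad |D_i-D|=D|\xi_i|.$$
Let $\xi_C$ be the mean of $\xi_i$ over $C$. Every partition into clusters satisfies
$$\sum_C|C|\xi_C=0,\qquad \frac1N\sum_C|C|\xi_C^2\le v.\tag{A.2}$$

### Auxiliary lemmas

**Lemma 1.** *For $\mu>0$, $t\in\mathbb R$ and $K>0$:*

*(a) $\tanh t\ge\tanh\mu+(t-\mu)\operatorname{sech}^2\mu-2(1-t/\mu)^2\tanh\mu$;*

*(b) $\tanh t>\frac{\mu}{1+\mu}\big[1-2\big(1-\frac{t}{2\mu}\big)^2\big]$;*

*(c) $\min\{1,K\mu\}\le(K+1)\tanh\mu$.*

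*Proof.* (a) We have $\cosh^2\zeta\ge(1+\zeta^2/2)^2\ge2\zeta^2$. So for $\zeta\ge\mu/2$,
$$\tfrac12|\tanh''\zeta|=\tanh\zeta\operatorname{sech}^2\zeta\le\frac{\tanh2\zeta}{2\zeta^2}\le\frac{2\tanh\mu}{\mu^2}.$$
Taylor's theorem now settles the case $t\ge\mu/2$.

For $t<\mu/2$ put $z=1-t/\mu>1/2$. It suffices to show $\tanh t\ge(1-2z^2)\tanh\mu$. If $t\ge0$, concavity gives $\tanh t\ge(1-z)\tanh\mu$, and $z\le2z^2$. If $t<0$, then $z>1$ and $\tanh t\ge-\tanh(z\mu)\ge-z\tanh\mu$, while $z\le2z^2-1$.

(b) Put $z=1-t/(2\mu)$. For $t\ge0$, add $t=2\mu(1-z)>\mu(1-2z^2)$ to $\mu t\ge\mu t(1-2z^2)$, and use $\tanh t\ge t/(1+t)$. For $t<0$,
$$\frac\mu{1+\mu}(2z^2-1)>\frac{\mu+|t|}{\mu+1}\ge\min\{1,|t|\}\ge\tanh|t|.$$

(c) In both cases $K\mu\le1$ and $K\mu\geq1$, the left side is at most $(K+1)\mu/(1+\mu)$. ∎

**Lemma 2.** $\ \overline{\mathbb E\min\{|C_i|,3\}}\ \ge\ 1+\overline{\tanh D_i}-2\big(\overline{|h_i|}\big)^{1/2}$.

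*Proof.* Let $Y_i$ count the open edges at $i$, and put $\Psi=\sum_i\min\{Y_i,2\}$. Since $|C_i|\ge1+Y_i$, it suffices to bound $\mathbb E\Psi$ from below. Let $\mathbb P_*$ open the edges independently with probabilities $\tanh J_{ij}$.

We first show $\mathbb E_*\min\{Y_i,2\}\ge\tanh D_i$ by adding the edges at $i$ one at a time. Let $Y$ be the current count and $\gamma=\mathbb E_*\min\{Y,2\}$. Once $\gamma\ge1$ there is nothing to prove. Conditioning on the first open edge gives $\mathbb P_*(Y\ge2)\le\mathbb P_*(Y\ge1)^2\le\gamma^2$. A further edge of probability $\tau$ therefore raises $\gamma<1$ to at least
$$\gamma+\tau(1-\gamma^2)\ge\frac{\gamma+\tau}{1+\gamma\tau}.$$
The addition formula for $\tanh$ completes the induction.

Next, $1\le\prod_C\cosh h(C)\le e^{\sum|h_i|}$ implies $\phi_h\le e^{\sum|h_i|}\phi_0$. Under $\phi_0$ each edge is open with conditional probability at least $\tanh J_{ij}$, whatever the other edges are. So $\phi_0$ stochastically dominates $\mathbb P_*$.

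Finner's inequality [10] states that $\mathbb E\prod_iX_i\le\prod_i(\mathbb EX_i^2)^{1/2}$ for nonnegative functions of independent variables, if each variable enters at most two of the functions. Hoeffding's lemma gives $\mathbb Ee^{-2tX}\le e^{-2t\mathbb EX+2t^2}$ for $X\in[0,2]$. With Jensen's inequality we obtain, for $t>0$,
$$e^{-t\mathbb E\Psi}\le\mathbb Ee^{-t\Psi}\le e^{\sum|h_i|}\,\mathbb E_*e^{-t\Psi}\le\exp\Big(\sum_i|h_i|-t\,\mathbb E_*\Psi+Nt^2\Big).$$
Optimizing over $t$ proves the lemma. ∎

The first inequality of the next lemma uses the device of conditioning a ferromagnetic random-cluster measure on the absence of frustration [11]. The second is the mean-field bound of Thompson [12], proved here by edge deletion as in [13].

**Lemma 3.** *Let $\hat m_i$ be the mean of $\sigma_i$ when every field $h_j$ is replaced by $|h_j|$. Then*
$$\mathbb E|\tanh h(C_i)|\le\hat m_i\le\tanh\Big(|h_i|+\sum_jJ_{ij}\hat m_j\Big).$$

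*Proof.* Join each $j$ to a new vertex $o$ with coupling $|h_j|$. Let $\hat\phi$ be the zero-field random-cluster measure of this graph, so that $\hat m_i=\hat\phi(i\leftrightarrow o)$. Let $\mathcal E$ be the event that no cluster of original edges has open edges to $o$ both from a vertex of positive field and from a vertex of negative field. This event is decreasing. By the FKG inequality, increasing and decreasing events are negatively correlated under $\hat\phi$ [9]. Thus $\hat\phi(i\leftrightarrow o\mid\mathcal E)\le\hat m_i$.

Let $h_+$ and $h_-$ be the sums of the positive and negative parts of the fields in a cluster $C$. On $\mathcal E$, summing over the edges to $o$ gives $C$ the weight
$$2+(e^{2h_+}-1)+(e^{2h_-}-1)=e^{h_++h_-}\,2\cosh h(C).$$
So the original edges have conditional law $\phi_h$. Given these edges, $C$ is joined to $o$ with probability $1-2/(e^{2h_+}+e^{2h_-})\ge|\tanh h(C)|$. This proves the first inequality.

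For the second we use Griffiths' inequalities [14]: with nonnegative fields, spin means and covariances are nonnegative, and means increase with the couplings. Delete an edge $ij$, mark the new expectations with a prime, and put $\tau=\tanh J_{ij}$. Then
$$\langle\sigma_i\rangle=\frac{\langle\sigma_i\rangle'+\tau\langle\sigma_j\rangle'}{1+\tau\langle\sigma_i\sigma_j\rangle'}\le\frac{\langle\sigma_i\rangle'+\tau\langle\sigma_j\rangle'}{1+\tau\langle\sigma_i\rangle'\langle\sigma_j\rangle'}.$$
The deletion thus lowers $\operatorname{artanh}\langle\sigma_i\rangle$ by at most $\operatorname{artanh}(\tau\hat m_j)\le J_{ij}\hat m_j$. Deleting all edges at $i$ in turn leaves the value $|h_i|$. ∎

### Proof of Theorem 1 and Corollary 1

If $a=b$, all fields equal $\bar h>0$, and the claim follows from (A.1). Let $a\ne b$, and put $t_C=h(C)/|C|=\bar h(1+\xi_C/w)$. Every cluster satisfies
$$\tanh h(C)\ge\tanh t_C-\mathbf 1\{|C|\ge2,\ \xi_C<-w\}.$$
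Lemma 1(a) with $\mu=\bar h$ and (A.2) give
$$\frac1N\sum_C|C|\tanh t_C\ge\Big(1-\frac{2v}{w^2}\Big)\tanh\bar h.$$

Put $\psi_i=(2|\xi_i|/w-1)_+$. If $\xi_C<-w$, then $|C|\le\sum_{i\in C}\psi_i$. Also $\psi_i\le\xi_i^2/w^2$ and $|\xi_i|\psi_i\le2\xi_i^2/w$. By (A.1), the indicator terms therefore cost at most
$$\overline{\psi_i\min\{1,2D_i\}}\le\frac v{w^2}\min\{1,2D(1+2w)\}\le\frac v{w^2}\Big(1+\frac{2+4w}{\theta w}\Big)\tanh\bar h.$$
The last step is Lemma 1(c), with $D=\bar h/(\theta w)$. Adding the two losses and using $\theta\le1$ proves (1).

For the corollary, note that $z>\rho(u)$ implies $z^3>u(2+7z)$. At the value of $\Delta$ where $\bar f_A=1/2$ we have $w=|d_\beta/\bar d-1|$. There (1) gives $w^3\le(v/\theta)(2+7w)$, which proves (i).

For (ii), we have $g=\bar d\,\Pi_A(k_A-k_A^*)/2$, and the case $a=b$ is immediate. Otherwise put $z=\theta w=|k_A-k_A^*|/(k_A+k_B\Pi_B/\Pi_A)$. The subtracted term in (1) is at most $v(2+7z)/z^3<1$. ∎

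### Proof of Theorem 2

**Upper bound.** Fix $K>\kappa$. We claim that $\bar f_A>1/2$ whenever $g>0$, $Kv\le\theta w^3$, and $w$ is below a constant depending only on $K$. Applied with $w=(Ku)^{1/3}$ to each option in turn, the claim gives $|d_\beta/\bar d-1|<(Ku)^{1/3}$, as required.

Write $2\bar f_A-1=M_+-M_-$, where $M_\pm=\overline{\mathbb E(\tanh h(C_i))_\pm}$. If the claim fails, there is a sequence of instances with
$$w\to0,\qquad Kv\le\theta w^3,\qquad M_-\ge M_+.$$
We may assume $D\to D_*\in[0,\infty]$. All asymptotic notation in Steps 1–3 refers to this sequence.

*Step 1: a lower bound on $M_+$.* By (A.2), all but a fraction $v/w^{5/2}=o(1)$ of the individuals lie in clusters with $\xi_C\ge-w^{5/4}$. These clusters have $h(C)\ge(1-w^{1/4})|C|\bar h$.

If $D_*=\infty$, it follows that $M_+/(\theta w)\to\infty$. But (A.2) also gives $M_-\le v/w^2\le\theta w/K$, a contradiction.

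Hence $D_*<\infty$. Then $\overline{|h_i|}\to0$ and $\overline{\tanh D_i}\to\tanh D_*$. Put $\chi=1+\tanh D_*$. Replacing $|C|$ by $\min\{|C|,3\}$ and using Lemma 2, we get
$$M_-\ge M_+\ge(\chi-o(1))\,\theta Dw.\tag{A.3}$$

*Step 2: a bound on polarization.* Fix $K'\in(\kappa,K)$ and put $r=K'\chi D$. There are constants $\varepsilon>0$ and $q<1$ such that $X=D(2\varepsilon+(1+\varepsilon)r)$ eventually satisfies
$$\tanh X\le r,\qquad (1+\varepsilon)D\operatorname{sech}^2X\le q.\tag{A.4}$$
If $D_*=0$, any $\varepsilon<K'/2$ works. If $D_*>0$, then $r\to r_*>m(D_*)$ by the definition of $\kappa$. Concavity gives
$$D_*\operatorname{sech}^2(D_*r_*)\le\tanh(D_*r_*)/r_*<1,$$
and (A.4) follows by continuity.

Call $i$ typical if $|\xi_i|\le\varepsilon$, and put $e_i=(\hat m_i-r)_+\le1$. For typical $i$ we eventually have $|h_i|+D_ir\le X$. Lemma 3, concavity and (A.4) then give $e_i\le\operatorname{sech}^2X\sum_jJ_{ij}e_j$. Summing over typical $i$,
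$$\sum_{i\text{ typical}}e_i\le q\sum_{j\text{ typical}}e_j+\sum_{j\text{ atypical}}D_j.$$
An atypical $j$ has $D_j=O(D\xi_j^2)$, so $\sum_{i\text{ typical}}e_i=O(NDv)$. It also has $e_j\le|h_j|+D_j=O(D|\xi_j|)$. Together these give
$$\overline{|\xi_i|e_i}=O(Dv).\tag{A.5}$$

*Step 3: an upper bound on $M_-$.* Let $\mu_i=\mathbb E(\tanh h(C_i))_-$, whose average is $M_-$. Then
$$\sum_i\mu_ih_i=\mathbb E\sum_Ch(C)\,(\tanh h(C))_-\le0,$$
so $wM_-\le\overline{|\xi_i|\mu_i}$. Lemma 3 gives $\mu_i\le\min\{\mu_i,r\}+e_i$. Using Cauchy–Schwarz, $\min\{\mu_i,r\}^2\le r\mu_i$ and (A.5), we find
$$wM_-\le\sqrt{vrM_-}+O(Dv).$$
By (A.3), $Dv\le\theta Dw^3/K=o(wM_-)$. Therefore
$$M_-\le(1+o(1))\frac{rv}{w^2}\le(1+o(1))\frac{K'}K\,\chi\,\theta Dw.$$
This contradicts (A.3) and proves the claim.

**Lower bound.** Fix $0<K<\kappa$ and $\varepsilon>0$ with $(1+2\varepsilon)^3K<\kappa$. Given $\bar d$, choose $\Delta$ so that $g>0$ and $w=(Ku)^{1/3}$. Choose $\beta$ so that $D$ attains the maximum defining $\kappa$. Take a rational $\eta$ between $(1+\varepsilon)\theta w/\kappa$ and $(1+2\varepsilon)\theta w/\kappa$.

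Let $\eta N$ individuals form a complete graph with equal weights, and let the others form disjoint pairs. Choose the weights so that
$$\xi_i=-(1+\varepsilon)w\ \text{ in the complete graph},\qquad \xi_i=\frac{\eta(1+\varepsilon)w}{1-\eta}\ \text{ in the pairs}.$$
The average degree is $\bar d$. For small $u$ we have $v=(1+\varepsilon)^2w^2\eta/(1-\eta)\le\theta w^3/K=\theta u$.

A pair with coupling $J$ and field $h>0$ has mean spin
$$\tanh\big(h+\operatorname{artanh}(\tanh J\tanh h)\big)\le(1+\tanh J)\,h.$$
The complete graph is a Curie–Weiss model with total coupling $D'=D+O(w)$ and field $-h'$, where $h'=\varepsilon\theta Dw>0$. As $N\to\infty$, its mean spin tends to $-m'$, where $m'\ge m(D')$ is the positive root of $m'=\tanh(D'm'+h')$ [14, Ch. 2]. So for small $u$, uniformly in $\theta$,
$$\limsup_{N\to\infty}\,(2\bar f_A-1)\le\theta w\Big[D(1+\tanh D)-(1+\varepsilon)\frac{m(D)}\kappa+o(1)\Big]<0.$$
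Thus $A$ loses for large $N$ although $g>0$, and (2) gives $|d_\beta/\bar d-1|>w$. Exchanging the options gives a deviation in the other direction.

To make the network connected, replace $\omega_{ij}$ by $(1-t)\omega_{ij}+t\bar d/(N-1)$ for $i\neq j$. This preserves $\bar d$ and lowers $v$. For small $t>0$ it preserves the strict inequality, by continuity. ∎

### Proof of Theorem 3

By symmetry and scaling we may take $a>b$ and $\beta=1$. By (2) it suffices to show that $\bar f_A\le1/2$ when $\Delta=-\frac32\lambda(a-b)$.

Let $S=\{i:s_i=1\}$, and let $\omega(S)$ be the total weight of the edges inside $S$. This time, open each agreeing edge with probability $1-e^{-b\omega_{ij}}$. The pair $(S,F)$ has weight proportional to
$$e^{\Delta|S|+(a-b)\omega(S)}\prod_{ij\in F}(e^{b\omega_{ij}}-1).$$
Changing the option of $C_i$ is a bijection from $\{s_i=1\}$ to $\{s_i=0\}$. It multiplies the weight by $e^{-\Lambda_i}$, where
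$$\Lambda_i=\Delta|C_i|+(a-b)\big(\omega(C_i)+\partial_i\big)$$
and $\partial_i$ is the weight between $C_i$ and $S\setminus C_i$. Hence $\mathbb E\sigma_i=\mathbb E[s_i(1-e^{-\Lambda_i})]\le\mathbb E[s_i\Lambda_i]$. Since $\omega(C_i)\le\lambda|C_i|/2$, it remains to show that, conditionally on $S$,
$$\sum_{i\in S}\mathbb E\,\partial_i\le\lambda\sum_{i\in S}\mathbb E|C_i|.\tag{A.6}$$

For $b=0$ this reads $2\omega(S)\le\lambda|S|$, which holds. Let $b>0$. Given $S$, the edges are independent. Opening an edge between $C_i$ and $S\setminus C_i$ multiplies the probability by $e^{b\omega}-1\ge b\omega$, where $\omega$ is its weight. The edge then becomes a bridge of the cluster of $i$. A cluster $C$ has at most $|C|-1$ bridges, so $b\,\mathbb E\,\partial_i\le\mathbb E|C_i|-1$.

This gives (A.6) if $b\lambda\ge1$. If $b\lambda<1$, a union bound over walks in $S$ gives $\sum_{i\in S}\mathbb E|C_i|\le|S|/(1-b\lambda)$. Equivalently, $\sum_{i\in S}(\mathbb E|C_i|-1)\le b\lambda\sum_{i\in S}\mathbb E|C_i|$, and (A.6) follows again. ∎

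### Proof of Theorem 4

**Necessity in (i).** Stationarity gives $\mathbb E\sigma_i=\mathbb E\tanh\ell_i$, where $\ell_i$ is computed in the current configuration.

If $a\le b$, all fields are negative. Couple the process with the process $\sigma^0$ that has the same couplings and zero fields, using the same configurations, revising individuals and uniform random numbers. The order $\sigma\le\sigma^0$ is preserved. In a stationary coupling with this order, $\mathbb E\tanh\ell_i<\mathbb E\tanh\ell_i^0=\mathbb E\sigma_i^0=0$.

Now let $ad(1+\sqrt u)\le c$. Put $Z=\beta(c-ad_i^{(\delta)})/2$, where $i$ is uniform and $\delta$ is the current configuration. Then $\ell_i\le-Z$. The mean of $Z$ is $\mu=\beta(c-ad)/2>0$, and $\operatorname{Var}Z\le(\beta ad/2)^2u\le\mu^2$. Lemma 1(b) gives
$$1-2\langle f_A\rangle\ge\mathbb E\tanh Z>\frac{\mu}{2(1+\mu)}\Big(1-\frac{\operatorname{Var}Z}{\mu^2}\Big)\ge0.$$

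**Sufficiency in (i), and (ii).** We arrange that a bounded number of unlikely choices can establish $A$, while many are needed to remove it. This is the radius–coradius idea of Ellison [15].

If $ad>c$, put $p=1$ and $d_0=d$. Otherwise choose $d_0\in(c/a,\,d(1+\sqrt u))$, so that $d<d_0<2d$. In that case choose a rational $p\in(\frac12,1)$ with $pd_0<d$ and $\frac p{1-p}(d_0-d)^2<ud^2$. Put $\gamma=(ad_0-c)/2>0$. Fix $x$, then an integer $k$ and $\varepsilon\in(0,1)$, such that
$$(a-b)x>c+bd_0,\qquad (a+b)\big(x/k+2\varepsilon(d_0+x)\big)\le\gamma/2.\tag{A.7}$$

Take $N$ large, with $n=pN$ an integer, $n\ge2k+2$ and $4ax/n\le\gamma/2$. Label a group of $n$ individuals by $\mathbb Z_n$. For $\delta\in\mathbb Z_n$ define $G_\delta$ as follows.

- All pairs in the group have base weight $(d_0-4x/n)/(n-1)$.
- The hub $\delta$ has additional weight $x/k$ to each of $\delta-1,\dots,\delta-k$, and additional weight $x/(n-1-k)$ to each other member.
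- If $p<1$, the remaining individuals form a separate complete graph with equal weights and degree $(d-pd_0)/(1-p)$.

The durations are arbitrary. Within the group the degrees have mean $d_0$ and variance at most $6x^2/n$. Hence $\langle d\rangle=d$, and $\langle v\rangle\le u$ for large $n$.

Suppose at most $\varepsilon n$ members hold $B$. A member $i$ has $U_i(A)-U_i(B)=-c+ad_i-(a+b)n_B$, where $n_B$ is its weight to holders of $B$. Members other than the hub have $d_i\ge d_0-4x/n$ and $n_B\le2\varepsilon d_0+x/k$. The hub has $d_i=d_0-4x/n+2x$ and $n_B\le x+2\varepsilon(d_0+x)$. In both cases (A.7) and $a>b$ give $U_i(A)-U_i(B)\ge\gamma$.

Let $\pi_j$ be the stationary probability that exactly $j$ members hold $B$, and put $j_0=\lfloor\varepsilon n\rfloor$. The flows between consecutive levels balance. So $\pi_{j+1}/(2N)\le e^{-\beta\gamma}\pi_j$ for $j<j_0$, and
$$\pi_j\le(2Ne^{-\beta\gamma})^j\qquad(j\le j_0).\tag{A.8}$$

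Start from any state, with current configuration $G_\delta$. Consider the event that the next $n$ steps use $G_\delta,G_{\delta+1},\dots$, and that each time the hub revises and takes $A$. Each of the first $k$ hubs takes $A$ with probability at least $\frac12e^{-\beta\Gamma}$, where $\Gamma=c+b(d_0+2x)$. Every later hub finds $A$ at its $k$ predecessors. Its utility difference is then at least $-c+ax-b(x+d_0)>0$. The event therefore has probability at least $c_0e^{-\beta k\Gamma}$, with $c_0>0$ independent of $\beta$.

On this event, a path that starts at a level $j\ge j_0$ visits level $j_0$ within $n$ steps. By stationarity,
$$c_0e^{-\beta k\Gamma}\sum_{j\ge j_0}\pi_j\le(n+1)\,\pi_{j_0}.\tag{A.9}$$
Fix $n$ so large that $j_0\gamma>k\Gamma$. Then (A.8) and (A.9) give $\pi_0\to1$ as $\beta\to\infty$, so $\liminf\langle f_A\rangle\ge p$.

For $p=1$ the configurations are connected and isomorphic, which proves (ii). For $p<1$, fix $\beta$ with $\langle f_A\rangle>1/2$ and connect each configuration as in the proof of Theorem 2. This completes (i).

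**Part (iii).** Choose $d_-\in(0,d)$ with $ad_-<c$. For $\delta\in\mathbb Z_N$, let individual $\delta$ have degree $d_-$ in $G_\delta$, spread evenly over the others. Give all remaining edges the common weight that makes the average degree $d$. Then $\langle v\rangle\le1/(N-1)\le u$ for large $N$.

In $G_\delta$, individual $\delta$ always prefers $B$. Running through the configurations as above, the all-$B$ state is reached within $N$ steps with probability at least some $c_0>0$ independent of $\beta$. The stationary flow into that state equals the flow out of it, which is at most $e^{-\beta c}$. Hence $\langle f_A\rangle\le Ne^{-\beta c}/c_0\to0$. ∎
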